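\documentclass{llncs}

\usepackage{amssymb,amsmath}

\def \Sum {{\sf{SUM}}}
\def \pos {{\sf PoS}}
\def \CE {{\sf CE}}
\def \CCE {{\sf CCE}}
\def\E{{\mathbb{E}}}
\def\N{{\mathbb{N}}}
\def\F{{\mathbb{F}}}

\begin{document}

\title{On the Price of Stability of Linear Congestion Games with Unreciprocated Altruism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
We consider linear congestion games, with arbitrary strategy sets, in which player $i$ minimizes her own cost plus $\gamma_{ij}$ times the cost of each other player $j$, where $0\leq\gamma_{ij}\leq\delta\leq 1$. When $\Gamma=(\gamma_{ij})$ is symmetric, a potential function is known to bound the price of stability by $2$. We ask how good the best equilibrium is when altruism need not be reciprocated. For Nash and correlated equilibria, the worst-case price of stability equals the worst-case price of anarchy for every $\delta>0$, and so it is $17/3$ for $\delta=1$. Moreover, for almost every such matrix on $n$ players, however close to the identity, some game has a unique correlated equilibrium costing at least $5/2-O(1/n)$ times the optimum. Coarse correlated equilibria behave differently. We determine their worst-case price of stability for every $\delta$ as the value of an explicit linear program. It is strictly below the price of anarchy, tends to the selfish value $1+1/\sqrt 3$ as $\delta\to 0$, and equals $(26-1/\sqrt{21})/5\approx 5.156$ for $\delta=1$. The upper bound rests on a substitute for the potential function argument which is valid in every finite game.
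\end{abstract}

\section{Introduction}

In a {\em congestion game}, each player selects a set of resources and pays, for each of them, a latency determined by the number of its users. Rosenthal \cite{R73} showed that these games have an exact {\em potential function}, whose minimizers are pure Nash equilibria.

The quality of equilibria is commonly measured against the minimum total cost. The worst equilibrium defines the {\em price of anarchy} \cite{KP99} and the best one defines the {\em price of stability} \cite{ADKTWR08}. For linear latencies and selfish players, the former is $5/2$ \cite{AAE05,CK05} and the latter is $1+1/\sqrt 3$ \cite{CFKKM11,CK05b}. Neither value changes when pure Nash equilibria are replaced by mixed Nash, correlated or coarse correlated equilibria. The two upper bounds, however, have different sources. The first uses only the equilibrium conditions, while the second also needs an equilibrium whose potential does not exceed that of the optimum.

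\

\noindent{\bf Motivations and Previous Related Works.} Anagnostopoulos {\em et al.} \cite{ABKS15} equip a game with a {\em social context} $\Gamma=(\gamma_{ij})$, where $\gamma_{ij}$ is the weight that player $i$ gives to the cost of player $j$. The context is {\em restricted altruistic} if $\gamma_{ii}=1$ and $\gamma_{ij}\in[0,1]$. For linear congestion games with such a context, Bil\`o \cite{B14} proved that the pure price of anarchy is $17/3$, and asked whether a larger value appears on the way to coarse correlated equilibria. It does not: Rahn and Sch\"afer \cite{RS13} obtained $17/3$ for these as well, and Bil\`o \cite{B14b} later showed that the coincidence holds in much greater generality.

The price of stability is bounded in \cite{B14} only for contexts admitting a potential function. In particular, it lies between $1+1/\sqrt 2\approx 1.707$ and $2$ for symmetric restricted contexts. The bounds for uniform altruism \cite{B14,CKKS14,KS19} also concern potential games, and Hoefer and Skopalik \cite{HS12} study which potential games retain a potential under a social context. Yet symmetry requires every favor to be returned exactly. Without it, pure Nash equilibria may disappear \cite{B14}, but the other three kinds of equilibria still exist. This suggests the following question: {\em when altruism is not exactly reciprocated, can a mediator still recommend a good equilibrium?} As far as we know, it has not been considered, and the only bounds available are the values $1.707$ and $17/3$ inherited from the results above.

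Two lines of work are close in spirit. Balcan, Blum and Mansour \cite{BBM09} show that small fluctuations of the costs can lead improvement dynamics from good states to bad ones. Their results concern trajectories, and do not exclude good equilibria. Christodoulou {\em et al.} \cite{CGGS19} use iterated dominance to give exponential lower bounds on the price of stability of weighted polynomial congestion games, which also lack a potential. Their bounds hold for correlated equilibria too.

\

\noindent{\bf Our Contribution.} We answer the question for each bound $\delta\in(0,1]$ on the off-diagonal entries of $\Gamma$. The benchmark is the worst-case price of anarchy, which a routine interpolation between the known values $5/2$ and $17/3$ shows to be
\begin{equation}\label{eq-rho}
\rho(\delta):=\frac{5+2\delta}{2-\delta}\ \textrm{ for }\delta\leq\frac12,\qquad
\rho(\delta):=\frac{11+6\delta}{4-\delta}\ \textrm{ for }\delta\geq\frac12.
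\end{equation}

We first prove that every finite game has a coarse correlated equilibrium satisfying an analogue of the potential inequality (Theorem \ref{walk}). From this we derive the exact worst-case price of stability $\theta(\delta)$ of coarse correlated equilibria (Theorems \ref{ubcce}--\ref{values}). It is always smaller than $\rho(\delta)$. We also show that, for these equilibria, the bound of $2$ for symmetric contexts degrades continuously with the asymmetry (Theorem \ref{nearsym}).

We then show that neither fact holds for correlated equilibria, and hence for Nash equilibria. For {\em every} $n$-player restricted context outside an explicit closed set of measure zero, there are games with a unique correlated equilibrium whose ratio to the optimum is at least $\frac52\cdot\frac{n-1}{n+3}-\epsilon$ (Theorem \ref{everycontext}). This bound does not depend on how small the altruism is. In particular, the bound of $2$ fails for almost all contexts with at least $18$ players. Furthermore, the value $\rho(\delta)$ is approached by contexts arbitrarily close to symmetric ones, and by large random contexts (Theorem \ref{lbce} and Corollary \ref{cor-ce}). The worst-case values are summarized below.

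\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\delta=0$ & $\delta\to 0^+$ & \ $0<\delta\leq 1$\ & $\delta=1$\\\hline\hline
\ anarchy, all four concepts & $5/2$ & $5/2$ & $\rho(\delta)$ & $17/3$\\\hline
\ stability, Nash and correlated\ & \ $1+1/\sqrt3$\ & $5/2$ & $\rho(\delta)$ & $17/3$\\\hline
\ stability, coarse correlated & $1+1/\sqrt3$ & \ $1+1/\sqrt3$\ & $\theta(\delta)$ & \ $\approx 5.156$\ \\\hline
\end{tabular}
\end{center}

Thus, the separation between solution concepts that was sought in \cite{B14} for the price of anarchy does occur for the price of stability. All our lower bounds use general strategy sets.

\section{Preliminaries}

A linear congestion game $\cal G$ has players $[n]=\{1,\ldots,n\}$, a finite set $E$ of resources with latencies $\ell_e(x)=\alpha_ex+\beta_e$, where $\alpha_e,\beta_e\geq0$, and a strategy set $S_i\subseteq 2^E$ for each player $i$. In a profile $S=(s_1,\ldots,s_n)$, resource $e$ has $n_e(S)$ users and player $i$ pays $c_i(S)=\sum_{e\in s_i}\ell_e(n_e(S))$. A resource is {\em private} if only one player can use it. Each term $\beta_e$ can be replaced by private resources without changing any cost, so we assume $\beta_e=0$ and call $\alpha_e$ the {\em coefficient} of $e$. The social cost is $\Sum(S)=\sum_ic_i(S)=\sum_e\alpha_en_e(S)^2$, and we assume that its minimum is positive. We write $S_{-i}\diamond t$ for the result of replacing $s_i$ by $t$, and $\N$ for the non-negative integers.

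A {\em restricted context} is a matrix $\Gamma\in[0,1]^{n\times n}$ with unit diagonal. It is {\em $\delta$-bounded}, for $\delta\in[0,1]$, if $\gamma_{ij}\leq\delta$ for all $i\neq j$. In the game $({\cal G},\Gamma)$, player $i$ minimizes $\widehat c_i(S)=\sum_j\gamma_{ij}c_j(S)$. Put $a_{ij}:=1+\gamma_{ij}\in[1,2]$ and
\begin{equation}\label{eq-m}
m_i(S):=\sum_{e\in s_i}\alpha_e\Big(1+\sum_{j\neq i:e\in s_j}a_{ij}\Big).
\end{equation}
The presence of $i$ raises $c_j$ by $\sum_{e\in s_i\cap s_j}\alpha_e$, so $\widehat c_i-m_i$ does not depend on $s_i$. Hence, the {\em gain} of player $i$ from moving to $t$ is
$$\Delta_i(S,t):=\widehat c_i(S)-\widehat c_i(S_{-i}\diamond t)=m_i(S)-m_i(S_{-i}\diamond t).$$
If $\Gamma$ is symmetric, then, as shown in \cite{B14} and as is visible from (\ref{eq-m}), every gain equals the decrease of the potential
$$\Phi_\Gamma(S):=\sum_{e\in E}\alpha_e\Big(n_e(S)+\sum_{i<j:e\in s_i\cap s_j}a_{ij}\Big),$$
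which satisfies $\frac12\Sum(S)\leq\Phi_\Gamma(S)\leq\Sum(S)$.

A random profile $S$ is a {\em coarse correlated equilibrium} if $\E[\Delta_i(S,t)]\leq0$ for all $i\in[n]$ and $t\in S_i$. It is a {\em correlated equilibrium} if these inequalities also hold conditionally on each value of $s_i$. The two notions coincide when each player has at most two strategies. Mixed and pure Nash equilibria are the correlated equilibria with independent and with deterministic coordinates, respectively. By Nash's Theorem, all but the pure ones always exist.

The {\em ratio} of a random profile $S$ is $\E[\Sum(S)]$ divided by the minimum social cost. We denote by $\pos_\CE({\cal G},\Gamma)$ and $\pos_\CCE({\cal G},\Gamma)$ the least ratio of a correlated and of a coarse correlated equilibrium.

\section{Existence of Good Coarse Correlated Equilibria}\label{sec-existence}

In this section, we find a replacement for the inequality $\Phi(K)\leq\Phi(O)$ between the potentials of an equilibrium $K$ and of a given profile $O=(o_1,\ldots,o_n)$.

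A {\em walk} from $O$ to $S$ lets the players move once each, in some order, with player $i$ replacing $o_i$ by $s_i$. A move need not be improving, and may have $s_i=o_i$. The gain of the walk is the sum of the gains of its $n$ moves. Let $\Psi_O(S)$ be the largest gain of a walk from $O$ to $S$. In a game with an exact potential $\Phi$, we have $\Psi_O(S)=\Phi(O)-\Phi(S)$.

The next proof uses linear programming duality, in the manner of the existence proof for correlated equilibria by Hart and Schmeidler \cite{HS89}.

\begin{theorem}\label{walk}
For any finite game and any profile $O$, there exists a coarse correlated equilibrium $K$ such that $\E[\Psi_O(K)]\geq0$.
\end{theorem}
\begin{proof}
By duality, the maximum of $\E[\Psi_O(K)]$ over the coarse correlated equilibria equals
$$\min_{y\geq0}\ \max_S\big(\Psi_O(S)-\Lambda_y(S)\big),\quad\textrm{where }\Lambda_y(S):=\sum_{i\in[n]}\sum_{t\in S_i}y_{it}\Delta_i(S,t).$$
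So it suffices to find, for each $y\geq 0$, a random profile $S$ with $\E[\Lambda_y(S)]\leq\E[\Psi_O(S)]$.

Let $y_i=\sum_ty_{it}$. Each player with $y_i>0$ draws a target $k_i$, equal to $t$ with probability $y_{it}/y_i$, and an exponential time $\tau_i$ of rate $y_i$. She plays $o_i$ before time $\tau_i$ and $k_i$ from then on. Players with $y_i=0$ never move, and are omitted from the sums below. Let $S(\tau)$ be the profile at time $\tau$, and let $\tau_0$ be an exponential time of rate $1$. All draws are independent. Put
$$\varphi_i(\tau):=\E\big[\widehat c_i(S(\tau)_{-i}\diamond o_i)-\widehat c_i(S(\tau)_{-i}\diamond k_i)\big].$$

Conditionally on $\tau_i>\tau$, the expectation of $\sum_ty_{it}\Delta_i(S(\tau),t)$ is $y_i\varphi_i(\tau)$. Conditionally on $\tau_i\leq\tau$ it is $0$, because the strategy of $i$ then has law $(y_{it}/y_i)_t$ and is independent of the other strategies. Since $\tau_0$ has density $e^{-\tau}$, we get
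$$\E[\Lambda_y(S(\tau_0))]=\sum_i\int_0^\infty e^{-\tau}\,y_ie^{-y_i\tau}\,\varphi_i(\tau)\,d\tau.$$
Now $e^{-\tau}$ is also the probability that $\tau_0>\tau$, and $y_ie^{-y_i\tau}$ is the density of $\tau_i$. Hence the right-hand side is the expected total gain of the moves made before time $\tau_0$. Almost surely these moves occur at distinct times. Followed by trivial moves of the remaining players, they form a walk from $O$ to $S(\tau_0)$, so their total gain is at most $\Psi_O(S(\tau_0))$.\qed
\end{proof}

To apply the theorem we need to bound $\Psi_O$ in our games. For profiles $K$ and $O$, we write $K_e=n_e(K)$ and $O_e=n_e(O)$.

\begin{lemma}\label{psi}
Let $\Gamma$ and $\Gamma'$ be restricted contexts such that $\Gamma'$ is symmetric and $0\leq\gamma_{ij}-\gamma'_{ij}\leq\zeta$ for all $i,j$. Then, in any linear congestion game $({\cal G},\Gamma)$,
$$\Psi_O(K)\leq\Phi_{\Gamma'}(O)-\Phi_{\Gamma'}(K)+\zeta\sum_{e\in E}\alpha_e\left(\frac{O_e(O_e-1)}2+K_eO_e\right).$$
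\end{lemma}
\begin{proof}
Fix a walk from $O$ to $K$. Under $\Gamma'$ its gain is $\Phi_{\Gamma'}(O)-\Phi_{\Gamma'}(K)$. By (\ref{eq-m}), passing to $\Gamma$ increases the gain of player $i$ by at most $\zeta\sum_{e\in o_i}\alpha_eu_{ie}$, where $u_{ie}$ is the number of other users of $e$ when $i$ moves. Suppose that $i$ is the $r$-th to move among the $O_e$ users of $e$ in $O$. At that moment, $e$ has $O_e-r$ other users who have not moved and at most $K_e$ who have. Summing $O_e-r+K_e$ over $r\in[O_e]$ gives the claim.\qed
\end{proof}

\section{Inefficiency of Coarse Correlated Equilibria}\label{sec-cce}

In this section, $O$ is a social optimum. Following the primal-dual method of Bil\`o \cite{B12}, we turn the properties of an equilibrium into linear constraints on the coefficients. For $k,o\in\N$, let
\begin{align*}
f_\delta(k,o)&:=o\big(1+(1+\delta)k\big)-k^2,\\
g_\delta(k,o)&:=\frac{o(o+1)}2-\frac{k(k+1)}2+\delta\left(\frac{o(o-1)}2+ko\right).
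\end{align*}
If $\Gamma$ is $\delta$-bounded, then (\ref{eq-m}) gives $\sum_im_i(K)\geq\sum_e\alpha_eK_e^2$ and $\sum_im_i(K_{-i}\diamond o_i)\leq\sum_e\alpha_eO_e(1+(1+\delta)K_e)$. Therefore, every coarse correlated equilibrium $K$ satisfies
\begin{equation}\label{eq-f}
\E\Big[\sum_{e\in E}\alpha_ef_\delta(K_e,O_e)\Big]\geq0.
\end{equation}
This constraint alone yields the benchmark (\ref{eq-rho}). The case $\delta=1$ is in \cite{B14,RS13}.

\begin{proposition}\label{poa}
In any linear congestion game with a $\delta$-bounded context, every coarse correlated equilibrium has ratio at most $\rho(\delta)$.
\end{proposition}
\begin{proof}
Let $\kappa=1$ if $\delta\leq1/2$ and $\kappa=2$ otherwise. Expanding gives
\begin{multline*}
(2\kappa-\delta)\big(\rho(\delta)o^2-k^2\big)-(2\kappa+1)f_\delta(k,o)\\
=(1+\delta)(k-\kappa o)(k-(\kappa+1)o)+(2\kappa+1)o(o-1).
\end{multline*}
For $o\in\{0,1\}$, the right-hand side is non-negative because $k$ is an integer. For $o\geq2$, it is at least $-o^2/2+3o(o-1)\geq0$. The claim follows from (\ref{eq-f}).\qed
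\end{proof}

For the best equilibrium we have a second constraint. Let $\theta(\delta)$ be the supremum of the following program $LP(\delta)$, whose variables $w_{ko}\geq0$ are indexed by $\N^2$ and have finite support:
\begin{displaymath}
\begin{array}{l}
maximize\ \displaystyle\sum_{k,o}w_{ko}k^2\\
subject\ to\\
\displaystyle\sum_{k,o}w_{ko}f_\delta(k,o)\geq0,\qquad
\sum_{k,o}w_{ko}g_\delta(k,o)\geq0,\qquad
\sum_{k,o}w_{ko}o^2=1.
\end{array}
\end{displaymath}

\begin{theorem}\label{ubcce}
For any linear congestion game $\cal G$ and any $\delta$-bounded context $\Gamma$, we have $\pos_\CCE({\cal G},\Gamma)\leq\theta(\delta)$.
\end{theorem}
\begin{proof}
Take $K$ from Theorem \ref{walk} and set
$$w_{ko}=\frac1{\Sum(O)}\sum_{e:O_e=o}\alpha_e\Pr[K_e=k].$$
The first constraint is (\ref{eq-f}). The second follows from $\E[\Psi_O(K)]\geq0$ and Lemma~\ref{psi}, with $\Gamma'$ the identity matrix and $\zeta=\delta$. The third holds by construction, and the objective is the ratio of $K$.\qed
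\end{proof}

No further constraint is missing, even for games with two strategies per player. The next two theorems are proved in the Appendix.

\begin{theorem}\label{lbcce}
For any $\delta\in[0,1]$ and $\epsilon>0$, there exist a linear congestion game $\cal G$ with two strategies per player and a restricted context $\Gamma$ with off-diagonal entries in $\{0,\delta\}$ such that $({\cal G},\Gamma)$ has a unique coarse correlated equilibrium. This equilibrium is pure and has ratio at least $\theta(\delta)-\epsilon$.
\end{theorem}

\begin{theorem}\label{values}
We have $\theta(0)=1+\frac1{\sqrt3}$ and $\theta(1)=\frac15\big(26-\frac1{\sqrt{21}}\big)$. Moreover, for any $\delta\in[0,1]$,
$$\theta(0)\leq\theta(\delta)\leq\theta(0)+4.085\,\delta<\rho(\delta).$$
\end{theorem}

The method also extends the bound of $2$ from symmetric contexts to nearly symmetric ones.

\begin{theorem}\label{nearsym}
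For any linear congestion game $\cal G$ and any restricted context $\Gamma$ with $|\gamma_{ij}-\gamma_{ji}|\leq\zeta\leq 1$ for all $i,j$, we have
$$\pos_\CCE({\cal G},\Gamma)\leq\Big(\zeta+\sqrt{\zeta^2+\zeta+2}\Big)^2=2+O(\zeta).$$
\end{theorem}
\begin{proof}
Take $K$ from Theorem \ref{walk} and let $V$ be its ratio. Apply Lemma \ref{psi} with $\gamma'_{ij}=\min\{\gamma_{ij},\gamma_{ji}\}$. By the Cauchy--Schwarz inequality, $\E[\sum_e\alpha_eK_eO_e]\leq\sqrt V\,\Sum(O)$. Using $\frac12\Sum\leq\Phi_{\Gamma'}\leq\Sum$, we obtain $0\leq1-V/2+\zeta(1/2+\sqrt V)$. Solving for $\sqrt V$ gives the bound.\qed
\end{proof}

\section{Results for Correlated and Nash Equilibria}\label{sec-ce}

By Theorems \ref{ubcce} and \ref{lbcce}, $\theta(\delta)$ is also the worst-case value of $\pos_\CE$ when each player has two strategies. We now show that many strategies change the picture.

Call a set of players {\em balanced} if any three distinct members $i,j,l$ of it satisfy
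$$a_{ij}a_{jl}a_{li}=a_{ji}a_{lj}a_{il}.$$
This is the classical condition for a positive matrix to become symmetric after rescaling its rows; see \cite{BKS21} for its role in network games. Let $b(\Gamma)$ be the largest size of a balanced set, so that $b(\Gamma)=n$ for symmetric contexts. We say that $\Gamma$ is {\em generic} if $b(\Gamma)=2$. The contexts which are not generic lie on finitely many algebraic hypersurfaces. Hence, for each $\delta>0$, the generic contexts form an open dense subset of full measure of the $\delta$-bounded ones. An example is given by $\gamma_{ij}=\delta$ for $j<i$ and $\gamma_{ij}=0$ for $j>i$.

We say that $\Gamma$ {\em forces the ratio} $r$ if, for any $\epsilon>0$, there is a linear congestion game $\cal G$ such that $({\cal G},\Gamma)$ has a unique correlated equilibrium, and this equilibrium is pure and has ratio at least $r-\epsilon$. It is then also the unique mixed and the unique pure Nash equilibrium.

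Given profiles $K=(k_1,\ldots,k_n)$ and $O=(o_1,\ldots,o_n)$ and a set $T\subseteq[n]$, let $S^T$ be the profile in which the members of $T$ play as in $O$ and the others play as in $K$. The next lemma says that it is enough for $K$ to withstand the balanced sets. It changes neither the players nor the context.

\begin{lemma}\label{ratchet}
Let $\Gamma$ be a restricted context and let $K,O$ be profiles of a linear congestion game $\cal G$. Suppose that $\Delta_i(S^T,k_i)\geq0$ for each balanced set $T$ and each $i\in T$. Then $\Gamma$ forces the ratio $\Sum(K)/\Sum(O)$.
\end{lemma}

The idea is to divide the passage from $O$ to $K$ into many small steps and to make the game unravel along them, as the Traveler's Dilemma of Basu \cite{B94} does. Two players cannot produce this effect, since their interaction has a weighted potential. Instead, we tie each pair of players with a ``spring'' of suitable rest length. In an unbalanced triple, the three springs cannot all be at rest, and their tension pushes the triple forward.

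\begin{proof}
Fix $\eta>0$ and add to each $o_i$ a private resource of coefficient $\eta$. Now $\Delta_i(S^T,k_i)\geq\eta$ whenever $T$ is balanced and $i\in T$. Let $C>0$ be such that $\Delta_i(S^T,k_i)\geq-C$ for all $T$ and $i\in T$. Put $d_{ij}=\ln(a_{ij}/a_{ji})$, so that $|d_{ij}|<1$. Let $\tau>0$ be such that $|d_{ij}+d_{jl}+d_{li}|\geq3\tau$ for every unbalanced triple. Choose, in this order, $R>0$, $A>0$ and $h\in(0,1]$ with
$$nCe^{-R}\leq\frac\eta2,\qquad2A\tau^2e^{-R}\geq nC+\frac\eta2,\qquad2n^2Ah\leq\frac\eta4,$$
and set $D=R+1$ and $B=2nA(2D+1)$. Finally, let $N$ be a large integer.

In the new game, each player $i$ chooses a {\em level} $t_i\in\{0,\ldots,N\}$. There are three groups of resources.

\smallskip
\noindent{\em Copies.} Take $N$ disjoint copies of the resources of $\cal G$, including the private ones just added. At level $t$, player $i$ plays $k_i$ in the first $t$ copies and $o_i$ in the others.

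\smallskip
\noindent{\em Springs.} For each pair of players, let
$$z_{ij}=h(t_i-t_j)-d_{ij}=-z_{ji},\qquad W_{ij}=W_{ji}=\frac Ah\min\{z_{ij}^2,D^2\}.$$
We add resources which contribute $a_{ij}W_{ij}$ to $m_i$ and $a_{ji}W_{ij}$ to $m_j$, up to additive constants. Fix $i<j$ and write
$$W_{ij}=\frac{AD^2}h-\sum_{r\in\mathbb Z}v_r{\bf1}[t_i-t_j=r],\qquad v_r=\frac Ah\max\{0,D^2-(hr-d_{ij})^2\}.$$
For each of the finitely many $r$ with $v_r>0$ and each subset $X$ of $I_r=\{-|r|,\ldots,N+|r|\}$, create a resource of coefficient $4v_r2^{-|I_r|}$. Player $i$ uses it if and only if $t_i-r\in X$, and player $j$ uses it if and only if $t_j\notin X$. For a given $r$, each of the two players uses a total coefficient of $2v_r$ at every level. They share a total coefficient of $v_r$ if $t_i-t_j\neq r$, and nothing otherwise. By (\ref{eq-m}), the contributions are as required. These resources add at most $16\sum_rv_r$ to the social cost, a quantity independent of $N$.

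\smallskip
\noindent{\em Ramps.} For each player $i$ and each level $t<N$ with $h(N-t)<D+1$, create a private resource of coefficient $B$ which she uses at the levels $0,\ldots,t$. The total cost of these resources is also bounded independently of $N$.

\smallskip
Call player $i$ {\em active} if $t_i<N$, and define
$$\Lambda(S)=\sum_{i\ \rm active}y_i\,\Delta_i(S,t_i+1),\qquad y_i=e^{-ht_i}.$$
The weight and the deviation of each player depend only on her own strategy. So $\E[\Lambda(S)]\leq0$ in every correlated equilibrium. We claim that $\Lambda(S)>0$ whenever some player is active. Fix such a profile and let $y_*$ be the largest weight of an active player.

We first bound the contribution of the spring between $i$ and $j$. A step of $i$ increases $z_{ij}$ by $h$. If $|z_{ij}|\geq D$, then $W_{ij}$ is at its maximum and the gain of $i$ from the spring is non-negative. If $|z_{ij}|<D$, this gain is at least $-a_{ij}A(2z_{ij}+h)$.

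Suppose that $i$ is active, $j$ is not, and $|z_{ij}|<D$. Then $i$ loses at most $2A(2D+1)$ on this spring. But $h(N-t_i)=|z_{ij}+d_{ij}|<D+1$, so she gains $B$ on her ramp, which covers all her losses of this kind.

Suppose that both are active and $|z_{ij}|<D$. Since $a_{ji}y_j=e^{z_{ij}}a_{ij}y_i$, the spring contributes to $\Lambda$ at least
\begin{equation}\label{eq-spring}
\begin{split}
&2Az_{ij}(a_{ji}y_j-a_{ij}y_i)-Ah(a_{ij}y_i+a_{ji}y_j)\\
&\qquad\geq2Az_{ij}^2\min\{y_i,y_j\}-4Ahy_*.
\end{split}
\end{equation}
The first term on the right is non-negative. The second terms, over all pairs, add up to at least $-2n^2Ahy_*\geq-\eta y_*/4$. It is therefore enough to show that the copies and the first terms together contribute at least $\eta y_*/2$.

A step of $i$ affects only copy $t_i+1$, in which the set of players playing as in $O$ is $\{j:t_j\leq t_i\}$. Let $T$ be the set of active players with $y_i\geq e^{-R}y_*$. For $i\in T$, we have $\{j:t_j\leq t_i\}\subseteq T$.

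If $T$ is balanced, so are its subsets, and each member of $T$ gains at least $\eta$ on the copies. Hence the copies contribute at least $\eta y_*-nCe^{-R}y_*\geq\eta y_*/2$.

Otherwise, $T$ contains an unbalanced triple $i,j,l$. As $z_{ij}+z_{jl}+z_{li}=-(d_{ij}+d_{jl}+d_{li})$, one of its pairs, say $i,j$, has $|z_{ij}|\geq\tau$. Also, $h|t_i-t_j|\leq R$, so that $|z_{ij}|<D$. The first term on the right of (\ref{eq-spring}) is then at least $2A\tau^2e^{-R}y_*\geq(nC+\eta/2)y_*$, while the copies contribute at least $-nCy_*$. This proves the claim.

It follows that every correlated equilibrium is concentrated on the profile $(N,\ldots,N)$. Since a correlated equilibrium exists, this profile is the only one. Its social cost is at least $N\,\Sum(K)$. The profile $(0,\ldots,0)$ costs $N(\Sum(O)+n\eta)$, where $\Sum(O)$ refers to the original game, plus a quantity bounded independently of $N$. We conclude by taking $\eta$ small and then $N$ large.\qed
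\end{proof}

Our first application holds for every context. It superposes copies of the three-player instance of Christodoulou and Koutsoupias \cite{CK05}.

\begin{theorem}\label{everycontext}
Any restricted context $\Gamma$ on $n\geq3$ players forces the ratio
$$\frac52\cdot\frac{n-1}{n+4b(\Gamma)-5}.$$
In particular, any generic restricted context forces the ratio $\frac52\cdot\frac{n-1}{n+3}$.
\end{theorem}
\begin{proof}
Give each triple of players a cyclic order, and denote by $i^+$ and $i^-$ the successor and the predecessor of $i$ in it. For each triple, create six new resources of coefficient $1$, namely $u_i$ and $v_i$ for each member $i$. Put $u_i,v_i$ in $o_i$, and put $u_{i^+},u_{i^-},v_{i^+}$ in $k_i$. These six resources cost $15$ in $K$ and $6$ in $O$. By (\ref{eq-m}), for $i\in T$, they contribute to $\Delta_i(S^T,k_i)$ exactly
$$a_{ii^-}-1-2a_{ii^+}{\bf1}[i^+\in T]-2a_{ii^-}{\bf1}[i^-\in T].$$
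Each pair of players lies in $n-2$ triples, so the total is at least $-4(|T|-1)(n-2)$. With $b=b(\Gamma)$, add to each $o_i$ a private resource of coefficient $4(b-1)(n-2)$. Lemma \ref{ratchet} now applies, with $\Sum(K)=\frac52n(n-1)(n-2)$ and $\Sum(O)=n(n-2)(n+4b-5)$.\qed
\end{proof}

The constant $5/2$ cannot be improved in a statement about all generic contexts, by Proposition \ref{poa} with $\delta\to0$. Our second application, proved in the Appendix, matches that proposition for every $\delta>0$. Let $\Gamma^{M,\delta}$ be the symmetric context on two teams of $M$ players whose off-diagonal entries are $\delta$ between the teams and $0$ within each team.

\begin{theorem}\label{lbce}
There is an absolute constant $c$ such that, for any $\delta\in(0,1]$ and $M\geq3$, any generic restricted context whose entries are within $1/M$ of those of $\Gamma^{M,\delta}$ forces the ratio $\rho(\delta)-c/M$.
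\end{theorem}

\begin{corollary}\label{cor-ce}
Let $\delta\in(0,1]$ and $\epsilon>0$.
\begin{enumerate}
\item Over linear congestion games with $\delta$-bounded contexts, the supremum of the price of stability is $\rho(\delta)$ for correlated equilibria, for mixed Nash equilibria and, among the games that have one, for pure Nash equilibria.
\item If the off-diagonal entries of $\Gamma$ are independent and uniform in $[0,\delta]$, then $\Gamma$ forces the ratio $\rho(\delta)-\epsilon$ with probability tending to $1$ as $n\to\infty$.
\item Some linear congestion game with a restricted context has $\pos_\CE\geq17/3-\epsilon$ and $\pos_\CCE\leq2+\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Proposition \ref{poa}, Theorem \ref{lbce} and the density of generic contexts.

For the second, fix $M\geq\max\{3,c/\epsilon\}$ and form $\lfloor n/(2M)\rfloor$ disjoint blocks of $2M$ players. Independently, and with a fixed positive probability, each block satisfies the hypothesis of Theorem \ref{lbce}. If one does, apply the theorem to it, and give every other player a single strategy of cost zero.

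For the third, apply Theorem \ref{lbce} with $\delta=1$ and $M$ large, and then Theorem~\ref{nearsym} with $\zeta=2/M$.\qed
\end{proof}

\section{Conclusions}

We have determined the worst-case price of stability of linear congestion games with $\delta$-bounded altruistic contexts under all four standard solution concepts. For Nash and correlated equilibria, the known guarantees depend on exact algebraic identities among the entries of $\Gamma$, and with enough players they are lost under almost every perturbation. For coarse correlated equilibria they degrade gradually. In practical terms, a mediator is protected against small asymmetries if the players must commit to following her before they see their recommendations.

Some questions remain. Our bounds are exact over all $\delta$-bounded contexts, but we do not know the exact worst case for a given generic context. The games of Lemma \ref{ratchet} have more and more strategies as the context approaches a balanced one, and it would be interesting to know how $\pos_\CE$ grows from $\theta(\delta)$ to $\rho(\delta)$ with the number of strategies. Our lower bounds also leave open the cases of load balancing and network games. Finally, Theorem \ref{walk} holds in all finite games and may give bounds for other classes without a potential function.

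\section{Appendix}

\subsection{Omitted Material from Section \ref{sec-cce}}

{\bf Proof of Theorem \ref{lbcce}.}
Fix a feasible solution $w$ of $LP(\delta)$ with objective value $V>0$. We may assume $w_{00}=0$. Put
$$F=\sum_{k,o}w_{ko}f_\delta(k,o)\geq0,\qquad G=\sum_{k,o}w_{ko}g_\delta(k,o)\geq0.$$
We construct games as in the statement whose ratios are at least $V-\epsilon$; this suffices, as $V$ can be taken arbitrarily close to $\theta(\delta)$.

The players are arranged in layers. On every resource, the users in the equilibrium come from earlier layers than the users in the cheap profile, which is the order making Lemma \ref{psi} tight. The layers are spaced so that the influences of a later layer on an earlier one add up, approximately, to a multiple of $G-F$.

\smallskip
\noindent{\em Slots.} A {\em type} is a pair $(k,o)$ with $w_{ko}>0$. It has slots $1,\ldots,k+o$, of which the first $k$ are {\em $K$-slots} and the others are {\em $O$-slots}. For a slot $a$ of this type, define
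$$(\nu_a,\lambda_a,\sigma_a)=\begin{cases}(-k,\ -1,\ -1)&\textrm{for a $K$-slot,}\\(1+(1+\delta)k,\ 1+\delta,\ 1)&\textrm{for an $O$-slot.}\end{cases}$$
Then $\sum_a\nu_a=f_\delta(k,o)$ and
\begin{equation}\label{eq-slots}
\sum_{a<b}\lambda_a\sigma_b=\frac{k(k-1)}2-ko+(1+\delta)\frac{o(o-1)}2=g_\delta(k,o)-f_\delta(k,o).
\end{equation}

\smallskip
\noindent{\em Layers.} Let $d\geq2$ bound the number of slots of every type, and let $H$ be a large integer. We use the standard construction of almost invariant (F{\o}lner) distributions for affine maps. Let $Y=\prod_{q=2}^dq^{U_q}$, where the $U_q$ are independent and uniform in $\{0,\ldots,H-1\}$, and let $Y_{\max}$ be its largest value. Let $X$ be independent of $Y$ and uniform in $[HdY_{\max}]$. Put $T_a=X+aY$ for $0\leq a\leq d$, and let $L$ be the largest value of $T_d$.

Conditionally on $Y$, the laws of $X+aY$ and $X$ are within total variation distance $1/H$. So are the laws of $qY$ and $Y$, for $q\in[d]$. Since $(T_a,T_b-T_a)=(X+aY,(b-a)Y)$, the law of $(T_a,T_b)$ is within $2/H$ of that of $(T_0,T_1)$ for all $a<b$. Likewise, the law of $T_a$ is within $1/H$ of that of $T_0$.

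For $t,u\in[L]$, define
\begin{align*}
A_t&=\sum_{k,o}w_{ko}\sum_a\nu_a\Pr[T_a=t],\\
J_{tu}&=\sum_{k,o}w_{ko}\sum_{a\neq b}\lambda_a\sigma_b\Pr[T_a=t,T_b=u],\\
\epsilon_t&=\big|A_t-F\Pr[T_0=t]\big|+\sum_{u>t}\big|J_{tu}-(G-F)\Pr[T_0=t,T_1=u]\big|.
\end{align*}
For $u>t$, only pairs $a<b$ contribute to $J_{tu}$. So (\ref{eq-slots}) and the distance bounds give $\sum_t\epsilon_t\leq c_w/H$, where $c_w$ depends only on $w$. Moreover, for any $z\in[0,1]^L$,
\begin{equation}\label{eq-later}
A_t+\sum_{u>t}J_{tu}z_u\geq\min\{F,G\}\Pr[T_0=t]-\epsilon_t\geq-\epsilon_t.
\end{equation}

\smallskip
\noindent{\em The game.} A {\em pattern} $\pi$ consists of a type $(k,o)$ and a value $(x,y)$ of $(X,Y)$. Its weight is $w_\pi=w_{ko}\Pr[X=x,Y=y]$, and its slot $a$ lies in layer $x+ay$. Let $Q$ be the number of patterns. By Dirichlet's Theorem, there are arbitrarily large primes $p>L$ with $p\equiv1\pmod Q$. Assign to the patterns distinct cosets $B_\pi$ of the subgroup of index $Q$ in $\F_p^*$. Each coset has size $\beta=(p-1)/Q$.

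The players are the pairs $(t,\xi)\in[L]\times\F_p$, where $t$ is the layer of the player. For each pattern $\pi$, each slope $s\in B_\pi$ and each $\xi\in\F_p$, create a resource of coefficient $w_\pi/\beta$ with the slots of $\pi$. A slot in layer $t$ is held by player $(t,\xi+st)$. Thus each player in that layer holds this slot in exactly $\beta$ resources of pattern $\pi$.

Strategy $k_i$ consists of the resources in which $i$ holds a $K$-slot, together with a resource of coefficient $0$. Strategy $o_i$ consists of those in which she holds an $O$-slot, together with a private resource of coefficient $\epsilon_t+\eta$, where $t$ is her layer and $\eta=1/(HL)$. For the corresponding profiles,
\begin{equation}\label{eq-costs}
\Sum(K)=pV,\qquad\Sum(O)\leq p\left(1+\frac{c_w+1}H\right).
\end{equation}

For $i\neq j$, set $\gamma_{ij}=\delta$ if $i$ holds an $O$-slot of a resource in which $j$ holds a slot, and $\gamma_{ij}=0$ otherwise. Two points lie on only one line, and the cosets are disjoint. Hence two players hold slots in at most one common resource. In particular, the holder of a $K$-slot gives weight $0$ to all other holders of slots of that resource.

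\smallskip
\noindent{\em Uniqueness.} Fix a profile $S$. Let $Z_t$ be the set of players of layer $t$ who play as in $O$, and let $Z=\sum_t|Z_t|$. By (\ref{eq-m}), a resource of pattern $\pi$ in which $i\in Z_t$ holds slot $a$ contributes to $\Delta_i(S,k_i)$ exactly
\begin{equation}\label{eq-contrib}
\frac{w_\pi}\beta\Big(\nu_a+\lambda_a\sum_{b\neq a}\sigma_b\,{\bf1}[\textrm{the holder of slot $b$ plays as in $O$}]\Big).
\end{equation}

We need the standard mixing estimate for cosets: if $B$ is a coset of size $\beta$ of a subgroup of $\F_p^*$, and $U,U'\subseteq\F_p$, then
$$\left|\,\big|\{(\xi,\xi')\in U\times U':\xi'-\xi\in B\}\big|-\frac{\beta|U||U'|}p\right|\leq\sqrt{p|U||U'|}.$$
Indeed, the indicator of $B$ is an average of multiplicative characters multiplied by constants of modulus $1$. A Gauss sum with a non-trivial additive character has modulus at most $\sqrt p$ \cite[Chapter 5]{LN97}. So the non-trivial Fourier coefficients of $B$ have modulus at most $\sqrt p$, and the estimate follows from Parseval's identity and the Cauchy--Schwarz inequality.

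If $\pi$ has slots in layers $t\neq u$, then $(t,\xi)$ and $(u,\xi')$ hold slots in a common resource of pattern $\pi$ if and only if $\xi'-\xi$ lies in the coset $(u-t)B_\pi$. Summing (\ref{eq-contrib}), adding the private resources and then using (\ref{eq-later}), we get
\begin{align*}
\sum_{i\in Z_t}\Delta_i(S,k_i)&\geq|Z_t|\Big(\epsilon_t+\eta+A_t+\sum_{u\neq t}J_{tu}\frac{|Z_u|}p\Big)-\frac{CZ}{\sqrt p}\\
&\geq\eta|Z_t|-C\sum_{u<t}|Z_u|-\frac{CZ}{\sqrt p},
\end{align*}
for a constant $C$ depending on $w$ and $H$, but not on $p$ or $S$. Choose $\omega\in(0,1)$ with $C\omega/(1-\omega)\leq\eta/2$. Since $\Delta_i(S,k_i)=0$ when $i$ already plays $k_i$,
$$\Lambda(S):=\sum_{t\in[L]}\omega^t\sum_{i\textrm{ in layer }t}\Delta_i(S,k_i)\geq\left(\frac{\eta\,\omega^L}2-\frac{CL}{\sqrt p}\right)Z.$$
For $p$ large, $\Lambda(S)>0$ for all $S\neq K$, while $\Lambda(K)=0$. Every coarse correlated equilibrium has $\E[\Lambda(S)]\leq0$, so it is concentrated on $K$. Since one exists, $K$ is the only one. By (\ref{eq-costs}), its ratio is at least $V-\epsilon$ when $H$ is large.\qed

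\

\noindent{\bf Proof of Theorem \ref{values}.}
If $\lambda,\mu\geq0$ and
$$P(k,o):=\vartheta o^2-k^2-\lambda f_\delta(k,o)-\mu g_\delta(k,o)$$
is non-negative on $\N^2$, then $\theta(\delta)\leq\vartheta$. With $s=1/\sqrt{21}$, take the following values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
\ $\delta$\ & $\vartheta$ & $\lambda$ & $\mu$ & $r$\\\hline\hline
$0$ & $1+1/\sqrt3$ & $1/\sqrt3$ & $1$ & $2+\sqrt3$\\\hline
$1$ & \ $(26-s)/5$\ & \ $(6-s)/5$\ & \ $(3+7s)/5$\ & \ $(3+s)/(1+s)$\ \\\hline
\end{tabular}
\end{center}
The first row recovers the selfish bound of \cite{CFKKM11}. In both rows, expanding gives
$$P(k,o)=c(k-ro)^2+\frac\mu2k-c'o,$$
where $c=\lambda+\frac\mu2-1>0$ and $c'=\lambda+\frac{(1-\delta)\mu}2$. For $\delta=1$, the coefficient of $o^2$ requires $5(3+s)^2=2(1+s)(23-8s)$, which is equivalent to $21s^2=1$.

Clearly $P(k,0)\geq0$. For fixed $o$, the minimum over real $k$ is attained at $k^*=ro-\frac\mu{4c}$ and equals $\big(\frac{\mu r}2-c'\big)o-\frac{\mu^2}{16c}$.

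For $\delta=0$, this minimum is at least $0.788\,o-0.809$, which is positive for $o\geq2$. For $o=1$, we have $k^*=1/2$ and $P(0,1)=P(1,1)=0$.

For $\delta=1$, it is at least $0.039\,o-0.085$, which is positive for $o\geq3$. For $o=1$ and $o=2$, we have $k^*\approx2.27$ and $k^*\approx4.91$. The nearest integers give $P(2,1)=P(5,2)=0$.

So $P\geq0$ on $\N^2$ in both cases.

For the matching primal solutions, give weight $M^{-2}$ to the pair $(\lfloor rM\rfloor,M)$. As $M\to\infty$, its contribution to the first two constraints tends to the vector
$$v=\left((1+\delta)r-r^2,\ \frac{1+\delta-r^2}2+\delta r\right).$$
For $\delta=0$, we have $v\approx(-10.20,-6.46)$, and $(f_0,g_0)$ takes the values $(1,1)$ and $(1,0)$ at the zeros $(0,1)$ and $(1,1)$ of $P$. For $\delta=1$, we have $v\approx(-1.70,0.15)$, and $(f_1,g_1)$ takes the values $(1,0)$ and $(-3,-1)$ at the zeros $(2,1)$ and $(5,2)$ of $P$. In both cases, $-v$ lies in the interior of the cone spanned by these two values. So, for $M$ large, bounded positive weights on the two zeros make the first two constraints hold with equality. Then
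$$\sum_{k,o}w_{ko}(\vartheta o^2-k^2)=\sum_{k,o}w_{ko}P(k,o)=M^{-2}P(\lfloor rM\rfloor,M)\longrightarrow0,$$
while $\sum_{k,o}w_{ko}o^2\geq1$. After normalization, the objective tends to $\vartheta$. This proves the values of $\theta(0)$ and $\theta(1)$.

The functions $f_\delta$ and $g_\delta$ are non-decreasing in $\delta$, and hence so is $\theta$. Let $w$ be feasible for $LP(\delta)$, with value $V\leq\theta(1)<5.16$. By the Cauchy--Schwarz inequality, $\sum w_{ko}ko\leq\sqrt V$. Thus $\sum w_{ko}f_0(k,o)\geq-\delta\sqrt V$ and $\sum w_{ko}g_0(k,o)\geq-\delta(\frac12+\sqrt V)$. The first row of the table now gives
$$V\leq\theta(0)+\delta\left(\theta(0)\sqrt V+\frac12\right)\leq\theta(0)+4.085\,\delta.$$
Finally, $\rho$ is continuous, both of its branches have derivative at most $4$, and $\rho(1)=17/3$. So $\rho(\delta)\geq5/3+4\delta$, which exceeds $\theta(0)+4.085\,\delta$ because $5/3-\theta(0)>0.089$.\qed

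\subsection{Omitted Material from Section \ref{sec-ce}}

{\bf Proof of Theorem \ref{lbce}.}
Let $(\kappa,p,q)=(1,\,1-2\delta,\,1+\delta)$ if $\delta\leq1/2$, and $(\kappa,p,q)=(2,\,5-3\delta,\,2\delta-1)$ otherwise. In both cases $p,q\in[0,4]$, $p+q\geq3/2$ and
\begin{equation}\label{eq-gadget}
\begin{split}
p\kappa^2+q(\kappa+1)^2&=p\big(1+(1+\delta)\kappa\big)+q\big(1+(1+\delta)(\kappa+1)\big)\\
&=\rho(\delta)(p+q).
\end{split}
\end{equation}

A {\em gadget} consists of $\kappa+1$ players from each team and a perfect matching between these two groups. For each member $i$, it has a resource $u_i$ of coefficient $p$ and a resource $v_i$ of coefficient $q$, both of which are put in $o_i$. We put in $k_i$ all the resources $u_j$ and $v_j$ of the opposite group, except for the resource $u_j$ of the player matched to $i$.

In $K$, each $u_j$ has $\kappa$ users and each $v_j$ has $\kappa+1$ users, all from the team opposite to that of $j$. In $O$, each resource has one user. By (\ref{eq-gadget}), the gadget costs $\rho(\delta)$ times as much in $K$ as in $O$. By (\ref{eq-m}) and the first equality in (\ref{eq-gadget}), under the context $\Gamma^{M,\delta}$ the gadget contributes $0$ to $\Delta_i(S^T,k_i)$ when $i$ is its only member in $T$.

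Let $\cal G$ contain all possible gadgets, on disjoint sets of resources, and let $Q$ be their number. Each player belongs to at most $3Q/M$ gadgets, and each pair of players to at most $9Q/M^2$ gadgets.

Now let $\Gamma$ be as in the statement, let $T$ be balanced and let $i\in T$. Then $|T|\leq2$. For an absolute constant $c_1$, a gadget in which $i$ is the only member of $T$ contributes at least $-c_1/M$ to $\Delta_i(S^T,k_i)$, and any gadget contributes at least $-c_1$. So $\Delta_i(S^T,k_i)\geq-12c_1Q/M^2$.

Add to each $o_i$ a private resource of coefficient $12c_1Q/M^2$, so that the hypothesis of Lemma \ref{ratchet} holds. This leaves $\Sum(K)$ unchanged and increases $\Sum(O)$, which was $2(\kappa+1)(p+q)Q\geq6Q$, by $24c_1Q/M$. Hence
$$\frac{\Sum(K)}{\Sum(O)}\geq\frac{\rho(\delta)}{1+4c_1/M}\geq\rho(\delta)-\frac{24c_1}M,$$
and Lemma \ref{ratchet} completes the proof.\qed

\end{document}
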